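\documentclass[a4paper,11pt]{amsart}
\usepackage{mathtools,amssymb,bm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}

\title[Sharp error guarantees for noisy samples]{Sharp Error Guarantees for Robust Least Squares Approximation with Noisy Samples in Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A function is sampled with noise at $n$ independent points from a source measure $\varrho_S$ and is to be approximated in $L_2(D,\varrho_T)$ from an $m$-dimensional space. Let $K$ bound the weighted Christoffel function. For bounded data and $n\ge 10K(\log m+t)$, Bartel estimated the error of weighted least squares with probability $1-3\ee^{-t}$ by the $L_2$- and $L_\infty$-errors of the projection.

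We show that $n\ge K\max\{\log m+t,\gamma t\}$ samples suffice, for any $\gamma>1$, and that no boundedness is needed once the normal equations are trimmed. The squared error is then at most $1+O(Kt/n)$ times the best one, plus a noise term of Gaussian size. Without logarithmic oversampling one exponentially small term is added. Lower bounds show that every term has the optimal order and that the threshold $K(\log m+t)$ is exact up to an additive $4K$.

We also find the best constant. For exact samples, $n=\gamma Kt$ above the threshold, and a known bound on the error of best approximation, the least factor by which this bound has to be exceeded tends to $\gamma/(\gamma-1)$ as $t\to\infty$. A convex program attains it.
\end{abstract}

\maketitle

\section{Introduction}

We want to recover a fixed function $f\colon D\to\C$ from data
\[
 \bm y=(f(\bm x^1)+\varepsilon_1,\dots,f(\bm x^n)+\varepsilon_n)^{\mathsf T}.
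\]
The error is measured in $L_2=L_2(D,\varrho_T)$ for a finite target measure $\varrho_T$, while the points follow a source distribution $\dd\varrho_S=\beta^{-1}\dd\varrho_T$ with known $\beta$. For weighted least squares, bounds by the best $L_2$-error hold in expectation, cf.\ \cite{CDL13,CM17} and the surveys \cite{Adcock24,KU26}. Bounds with high probability either involve an $L_\infty$-error, cf.\ \cite[Thm.~1.1]{Bartel}, or need a number of samples inversely proportional to the failure probability, cf.\ \cite{LK22}. Robust regression avoids both at the cost of more samples, cf.\ \cite{HS16}, or of a small-ball condition, cf.\ \cite[Thm.~4.1]{OR23}. Specially constructed points allow for linear oversampling, cf.\ \cite{DC22,CDKU26}, but are not available when $\varrho_S$ is prescribed. We make two contributions.
\begin{itemize}
\item We improve \cite[Thm.~1.1]{Bartel} to a bound in which the sample size condition and the order of each term are optimal. It holds for all $f\in L_2$ and all noise of finite variance.
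\item We determine the asymptotically exact constant in front of the approximation error, when a bound on that error is known.
\end{itemize}

The following assumptions hold throughout. We have $f\in L_2$, the pairs $(\bm x^i,\varepsilon_i)$ are independent, $\bm x^i\sim\varrho_S$, and
\[
 \E(\varepsilon_i\mid\bm x^i)=0,\qquad \E(|\varepsilon_i|^2\mid\bm x^i)\le\sigma^2 .
\]
The space $V_m\subset L_2$ has an orthonormal basis $\eta_1,\dots,\eta_m$ and the Christoffel function $N(V_m,\cdot)=\sum_k|\eta_k|^2$. We fix a number $K$ and define a matrix $\bm M$ by
\[
 \|\beta(\cdot)N(V_m,\cdot)\|_\infty\le K<\infty,\qquad
 \bm M=\Big(\int_D\beta\,\overline{\eta_k}\,\eta_l\,\dd\varrho_T\Big)_{k,l=1}^m .
\]
Then $K\ge m$, $\tr\bm M\le m\|\beta\|_\infty$, and the spectral norm satisfies $\|\bm M\|\le\|\beta\|_\infty$. With $P$ the orthogonal projection onto $V_m$, let $e_2=\|f-Pf\|_{L_2}$ and $e_\infty=\|f-Pf\|_{L_\infty}$. For each $g\in V_m$ the error splits as
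\begin{equation}\label{eq:split}
 \|f-g\|_{L_2}^2=e_2^2+\|Pf-g\|_{L_2}^2 .
\end{equation}

Bartel's theorem \cite[Thm.~1.1]{Bartel} concerns the weighted least squares method $S_m$. It states that for $|\varepsilon_i|\le B$ and $n\ge10K(\log m+t)$, with probability $1-3\ee^{-t}$,
\begin{equation}\label{eq:bartel}
 \|f-S_m\bm y\|_{L_2}^2\le14\Big(e_2+\sqrt{\tfrac tn}\,e_\infty\Big)^2
 +4\|\beta\|_\infty\Big(\frac mn\big(14B\sigma\sqrt t+\sigma^2\big)+\frac{128B^2t}{n}\Big).
\end{equation}
(Its proof bounds $\beta|f-Pf|^2$ by $e_\infty^2$, so here $e_\infty$ should be read with a factor $\|\beta\|_\infty^{1/2}$.) Our main result is the following.

\begin{theorem}[$L_2$-error bound with noise]\label{thm:main}
For every $\gamma>1$ there is a constant $C_\gamma$, depending on $\gamma$ only, with the following property. Let $t\ge1$ and $n\ge\gamma Kt$. Then the trimmed least squares method $T_m$ defined in \eqref{eq:T} satisfies, with probability at least $1-3\ee^{-t}$,
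\[
 \|f-T_m\bm y\|_{L_2}^2\le\Big(1+C_\gamma\frac{Kt}{n}\Big)e_2^2
 +C_\gamma\,\sigma^2\,\frac{\tr\bm M+t\|\bm M\|}{n}+9\Lambda\|Pf\|_{L_2}^2 ,
\]
where
\[
 \Lambda=\begin{cases}0&\text{if } n\ge K(\log m+t),\\ \exp(t-n/K)&\text{otherwise.}\end{cases}
\]
The method uses $t$ and $\gamma$, but no knowledge of $f$ or $\sigma$.
\end{theorem}

The hypothesis of \eqref{eq:bartel} implies ours with $\gamma=10$ and $\Lambda=0$. The quantities $e_\infty$ and $B$ have disappeared, the factor $14$ is replaced by one that tends to $1$, and the noise term is at most $C_\gamma\|\beta\|_\infty\sigma^2(m+t)/n$. For Christoffel sampling, $\beta=m/N(V_m,\cdot)$, we have $K=m$ and $\tr\bm M=m\varrho_T(D)$ even if $\beta$ is unbounded. Finally, the factor $10$ in front of $\log m+t$ becomes $1$. At this sample size the least squares matrix need not have a bounded condition number. Theorem~\ref{thm:lower} shows that the threshold, the restriction $\gamma>1$, and the order of all three terms cannot be improved.

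For comparison, Hsu and Sabato \cite[Sec.~2.4]{HS16} need of the order $Kt\log K$ samples, and their excess error is of order $Kt/n$ times the full risk, noise included. The constants in \cite[Thm.~4.1]{OR23} grow with the largest ratio of the $L_2$- and $L_1$-norms on $V_m$, which can be $\sqrt K$. Remainders that are exponentially small in $n/K$ are known in mean square for iterative methods, cf.\ \cite[Sec.~5]{Krieg19} and \cite[Thm.~2]{EGW24}.

Our constant $C_\gamma$ is large, and we do not claim an efficient algorithm for $T_m$. For bounded data, Theorem~\ref{thm:ls} shows that $S_m$ itself works at the same threshold. With a priori information, a convex program gives the best constant.

\begin{theorem}[Sharp constant]\label{thm:sharp}
For all $\gamma>1$ and $\epsilon>0$ there is $r_0=r_0(\gamma,\epsilon)$ with the following property. Let $t\ge1$, $n\ge K\max\{\log m+t,\gamma t,r_0\}$, and let $R>0$ with $R^2\ge e_2^2+\sigma^2\varrho_T(D)$ be given. Then the method $H_m$ defined in \eqref{eq:H} satisfies, with probability at least $1-3\ee^{-t}$,
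\[
 \|f-H_m\bm y\|_{L_2}^2\le e_2^2+\Big(\frac{\gamma^2}{(\gamma-1)^2}-1+\epsilon\Big)R^2
 \le\Big(\frac{\gamma^2}{(\gamma-1)^2}+\epsilon\Big)R^2 .
\]
\end{theorem}

By Theorem~\ref{thm:lower}(iv), the constant $\gamma^2/(\gamma-1)^2$ is optimal already for exact samples. The sample size in \eqref{eq:bartel} allows $\gamma=10$, which gives $100/81$. For the estimation of a scalar mean ($m=K=1$), Catoni's bound \cite{Catoni12} corresponds to the constant $\gamma/(\gamma-2)$ for $\gamma>2$.

Section~\ref{sec:tools} provides the probabilistic tools, and Section~\ref{sec:bounds} contains the methods and the proofs of the upper bounds. Section~\ref{sec:appl} treats examples on the unit interval, which yield the lower bounds.

\section{Tools from probability theory}\label{sec:tools}

In this section $\omega_1,\dots,\omega_n$ are independent, and a random object with index $i$ is a function of $\omega_i$. We write $|\cdot|$ for the Euclidean norm. We begin with two known inequalities.

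\begin{theorem}\label{thm:conc}
Let $Y=\sup_v\sum_{i=1}^n\xi_i(v)$ with real $\xi_i(v)$ and $v$ in a countable set.
\begin{enumerate}[(i)]
\item If $0\le\xi_i(v)\le1$, then $\PP(Y\ge s)\le(\ee\,\E Y/s)^s$ for all $s>0$.
\item If $\E\xi_i(v)=0$, $|\xi_i(v)|\le B$, and $\sum_i\E\xi_i(v)^2\le\Sigma$ for all $v$, then $Y\le2\E Y+\sqrt{2t\Sigma}+4Bt$ with probability at least $1-\ee^{-t}$.
\end{enumerate}
\end{theorem}

Part (i) follows from \cite[Thm.~6.12]{BLM13}, as $Y$ is self-bounding. Part (ii) follows from the bound $\PP(Y\ge\E Y+x)\le\exp(-x^2/(2\Sigma+4\E Y+3x))$ for $B=1$ in \cite[Thm.~1.1]{KR05}. Our processes are continuous in $v\in\C^m$, so countability is no restriction.

For $\bm\xi\in\mathbb R^n$ and $0\le k<n/2$, let $\Theta_k(\bm\xi)$ be the sum of the entries that remain after deleting the $k$ largest and the $k$ smallest. Order statistics are $1$-Lipschitz in the maximum norm, so
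\begin{equation}\label{eq:trim}
 \Big|\Theta_k(\bm\xi+\bm d)-\Theta_k(\bm\xi)-\sum_{i=1}^nd_i\Big|\le2k\|\bm d\|_\infty .
\end{equation}
The next lemma follows the arguments of \cite{LM21,OR23}. We give the proof because we need $k$ to be an arbitrarily small multiple of $t$.

\begin{lemma}[Trimmed sums]\label{lem:trim}
Let $X_i\in\C^m$ be centered with $\sum_i\E|X_i|^2\le\Sigma_1$ and $\sum_i\E|v^*X_i|^2\le\Sigma_\infty$ for $|v|\le1$. Let $t\ge1$, $0<\lambda\le1$, $k=\lfloor\lambda t\rfloor<n/2$, and $a=3\ee^{1+3/\lambda}/\lambda$. Then, with probability at least $1-\frac43\ee^{-t}$,
\[
 \sup_{|v|\le1}\big|\Theta_k\big((\re v^*X_i)_{i=1}^n\big)\big|\le25a\big(\sqrt{\Sigma_1}+\sqrt{t\Sigma_\infty}\big).
\]
\end{lemma}

\begin{proof}
Put $\xi_i(v)=\re v^*X_i$, $s=\sqrt{\Sigma_1}+\sqrt{t\Sigma_\infty}$, and $\theta=as/t$. We may assume $s>0$. For every $1$-Lipschitz $\varphi$ with $\varphi(0)=0$, symmetrization and contraction \cite[Ch.~11]{BLM13} give
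\begin{equation}\label{eq:contr}
 \E\sup_{|v|\le1}\sum_i\big(\varphi(\xi_i(v))-\E\varphi(\xi_i(v))\big)\le2\sqrt{\Sigma_1}.
\end{equation}
Let $\chi(x)=\min\{(x/\theta-1)_+,1\}\le x^2/\theta^2$ and $Y=\sup_v\sum_i\chi(\xi_i(v))$. By \eqref{eq:contr},
\[
 \E Y\le\Sigma_\infty/\theta^2+2\sqrt{\Sigma_1}/\theta\le3t/a .
\]
Theorem~\ref{thm:conc}(i) gives $\PP(Y\ge\lambda t)\le\ee^{-3t}\le\frac13\ee^{-t}$.

Suppose $Y<\lambda t$. Then, for each $v$, at most $k$ of the $\xi_i(v)$ exceed $2\theta$. Passing to $-v$, at most $k$ lie below $-2\theta$. Hence the projection $\varphi$ onto $[-2\theta,2\theta]$ changes only deleted entries, and
\[
 \Theta_k(\bm\xi(v))\le\sum_i\varphi(\xi_i(v))+4k\theta .
\]
From $|x-\varphi(x)|\le x^2/(8\theta)$ we get $\sum_i\E\varphi(\xi_i(v))\le\Sigma_\infty/(8\theta)\le s/8$. By Theorem~\ref{thm:conc}(ii) with $B=4\theta$ and \eqref{eq:contr}, the centered sum is at most $4s+16\theta t$ for all $v$, with probability at least $1-\ee^{-t}$. These terms add up to at most $25as$. The lower bound follows because $\Theta_k$ is odd.
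\end{proof}

The sharp constant rests on an influence function in the spirit of Catoni \cite{Catoni12}. For $\ell>0$ and $w\in\C\cong\mathbb R^2$ let
\begin{equation}\label{eq:psi}
 \Psi(w)=\int_0^{|w|}\arsinh(\min\{x,\ell\})\,\dd x,\qquad
 \psi(w)=\nabla\Psi(w)=\arsinh(\min\{|w|,\ell\})\frac{w}{|w|},
\end{equation}
with $\psi(0)=0$. The radial and tangential derivatives of $\psi$ lie in $[0,1]$, and they are at least $1/(1+\ell)$ for $|w|<\ell$. So $\psi$ is $1$-Lipschitz, and $\Psi$ is convex on $\C$ and $1/(1+\ell)$-strongly convex on $\{|w|\le\ell\}$.

\begin{lemma}\label{lem:arsinh}
Let $0<q\le1$ and $\ell\ge2/q$. For all $s,w\in\C$ with $|s|\le1$,
\[
 \exp\big(\re\overline s\,\psi(w)\big)\le1+\re\overline s\,w+\frac q2|w|^2+\frac{(1-q)^2}{2q}|s|^2 .
\]
\end{lemma}

\begin{proof}
After a common rotation $w$ is real. Replacing $s$ by $\re s$ only decreases the right-hand side, and after a common sign change $s\in[0,1]$. Convexity in $s$ and the monotonicity of $s\mapsto\sqrt{s^2+w^2}-s$ give
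\[
 \ee^{s\arsinh w}-1\le s\big(w+\sqrt{1+w^2}-1\big)\le sw+s\sqrt{s^2+w^2}-s^2 .
\]
Now use $s\sqrt{s^2+w^2}\le s^2/(2q)+q(s^2+w^2)/2$. This settles the case $w\ge-\ell$, where $\psi(w)\le\arsinh w$. For $w<-\ell$ the left-hand side is at most $1$, and the right-hand side is at least $1$ since $qw^2/2\ge|w|$.
\end{proof}

Let $h(x)=1-x+x\log x$. Consider Hermitian $m\times m$ matrices with
\begin{equation}\label{eq:A}
 0\preceq\bm A_i\preceq\Id,\qquad\E\bm A_i=p\,\Id,\qquad r=np\ge1,\qquad\bm A=\sum_{i=1}^n\bm A_i .
\end{equation}
The matrix Chernoff inequality \cite[Thm.~1.1]{Tropp12} states that, for $0<\kappa<1<\kappa'$,
\begin{equation}\label{eq:tropp}
 \PP(\lambda_{\min}(\bm A)\le\kappa r)\le m\ee^{-rh(\kappa)},\qquad
 \PP(\lambda_{\max}(\bm A)\ge\kappa'r)\le m\ee^{-rh(\kappa')}.
\end{equation}
Near our threshold small eigenvalues do occur. We need to know that their eigenvectors are almost orthogonal to a vector which depends on the same sample.

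\begin{lemma}[Small eigenvalues]\label{lem:spec}
Assume \eqref{eq:A} and $0<\kappa<1$. Let $\bm\Pi$ be the spectral projection of $\bm A$ for $[0,\kappa r]$. Let $b=\sum_iX_i$ with centered, square integrable $X_i\in\C^m$, and let $g\in\C^m$ be deterministic. Then
\[
 \E|\bm\Pi b|^2\le r\,\ee^{1-rh(\kappa)}\,\E|b|^2\qquad\text{and}\qquad
 \E|\bm\Pi g|^2\le\ee^{-rh(\kappa)}|g|^2 .
\]
\end{lemma}

We view $\bm A$ as an operator on random vectors, as in the Fock space approach of \cite{BKNPW26}, and conjugate it with exponential weights in the manner of Combes and Thomas \cite{CT73}.

\begin{proof}
We work in the Hilbert space of $\C^m$-valued functions of $(\omega_1,\dots,\omega_n)$ with $\|F\|^2=\E|F|^2$. Let $\mathsf E_i$ be integration over $\omega_i$, $\mathsf Q_i=\Id-\mathsf E_i$, and $\mathsf Q=\sum_i\mathsf Q_i$. The $\mathsf Q_i$ are commuting orthogonal projections, $\bm A_i$ commutes with $\mathsf Q_j$ for $j\ne i$, and $\mathsf E_i\bm A_i\mathsf E_i=p\mathsf E_i$.

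\textbf{Step 1.} Let $\phi\ge0$, $0\le\alpha<1$, and $(1-\alpha)(1+\nu)=\cosh^2\phi$. Note that $\nu\ge\alpha$. We claim that for all $F$
\begin{equation}\label{eq:accr}
 \re\big\langle(\ee^{\phi\mathsf Q}\bm A\ee^{-\phi\mathsf Q}+\nu\mathsf Q)F,F\big\rangle\ge\alpha r\|F\|^2 .
\end{equation}
Fix $i$ and put $u=\mathsf E_iF$, $v=\mathsf Q_iF$. Write $|\langle\bm A_iu,v\rangle|=\sqrt p\,\|u\|\,y$, with $y=0$ if $u=0$. The Cauchy--Schwarz inequality for $\bm A_i$ gives $y^2\le\langle\bm A_iv,v\rangle$. Also,
\[
 \|\mathsf Q_i\bm A_iu\|^2=\|\bm A_iu\|^2-p^2\|u\|^2\le p(1-p)\|u\|^2 .
\]
Thus $y^2\le(1-p)\|v\|^2$, and so $(\nu-\alpha p)\|v\|^2\ge\nu y^2$. Therefore
\begin{align*}
 &\re\big\langle(\ee^{\phi\mathsf Q}\bm A_i\ee^{-\phi\mathsf Q}+\nu\mathsf Q_i-\alpha p)F,F\big\rangle\\
 &\quad=\re\big\langle\bm A_i(u+\ee^{-\phi}v),u+\ee^{\phi}v\big\rangle-\alpha p\|u\|^2+(\nu-\alpha p)\|v\|^2\\
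 &\quad\ge(1-\alpha)p\|u\|^2-2\cosh(\phi)\sqrt p\,\|u\|\,y+(1+\nu)y^2\ge0 .
\end{align*}
Summing over $i$ proves \eqref{eq:accr}.

\textbf{Step 2.} Let $c=\cosh\phi$, $d_s=(\sinh^2\phi+s)^{1/2}$, and $d=d_\kappa$, so that $c^2-d^2=1-\kappa$. The choice $\nu=d/(c-d)$, $\alpha=1-c(c-d)$ is admissible in Step 1, and $(\alpha-\kappa)/\nu=(c-d)^2$. For $0\le\phi\le\Phi$ define
\[
 F_\phi=\ee^{\phi\mathsf Q}\exp\big(-\theta(\phi)(\bm A-\kappa r)\big)F,\qquad
 \theta(\phi)=\int_\phi^\Phi\frac{\dd x}{\nu(x)} .
\]
By \eqref{eq:accr},
\[
 \frac{\dd}{\dd\phi}\|F_\phi\|^2
 =\frac2\nu\re\big\langle(\ee^{\phi\mathsf Q}\bm A\ee^{-\phi\mathsf Q}+\nu\mathsf Q-\kappa r)F_\phi,F_\phi\big\rangle
 \ge2r(c-d)^2\|F_\phi\|^2 .
\]
We have $(c-d)^2=\int_\kappa^1(c/d_s-1)\,\dd s$ and $\int_0^\infty(c/d_s-1)\,\dd\phi=-\frac12\log s$. Hence $2\int_0^\infty(c-d)^2\dd\phi=h(\kappa)$. Since $0\le c-d\le\ee^{-\phi}$, the range $\phi>\Phi$ contributes at most $\ee^{-2\Phi}$ to this value. As $\|\bm\Pi F\|\le\|F_0\|$ and $F_\Phi=\ee^{\Phi\mathsf Q}F$, integration gives
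\[
 \|\bm\Pi F\|^2\le\exp\big(-rh(\kappa)+r\ee^{-2\Phi}\big)\,\|\ee^{\Phi\mathsf Q}F\|^2 .
\]
For $F=b$ we have $\mathsf QF=F$ and take $\ee^{2\Phi}=r$. For $F=g$ we have $\mathsf QF=0$ and let $\Phi\to\infty$.
\end{proof}

\section{Error bounds for least squares}\label{sec:bounds}

We identify functions in $V_m$ with their coefficient vectors and denote the vector of $Pf$ by $c$. With the oversampling factor $r=n/K$ we put
\begin{gather*}
 a_i=\sqrt{\beta(\bm x^i)/K}\,\big(\overline{\eta_k(\bm x^i)}\big)_{k=1}^m,\qquad
 \tilde y_i=\sqrt{\beta(\bm x^i)/K}\,y_i,\qquad z_i=\tilde y_i-a_i^*c,\\
 \bm G=\frac1r\sum_{i=1}^na_ia_i^*,\qquad X_i=\frac{z_ia_i}{r},\qquad b=\sum_{i=1}^nX_i .
\end{gather*}
Then $|a_i|\le1$, and $\bm A_i=a_ia_i^*$ satisfies \eqref{eq:A} with $p=1/K$. Since $f-Pf\perp V_m$ and the noise is conditionally centered, $\E X_i=0$. From $\beta N(V_m,\cdot)\le K$ we get, for $|v|\le1$,
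\begin{equation}\label{eq:moments}
 \sum_i\E|X_i|^2\le\Sigma_1\coloneqq\frac{Ke_2^2+\sigma^2\tr\bm M}{n},\qquad
 \sum_i\E|v^*X_i|^2\le\Sigma_\infty\coloneqq\frac{Ke_2^2+\sigma^2\|\bm M\|}{n}.
\end{equation}
With $\bm G^+$ the pseudo-inverse, the weighted least squares approximation is
\[
 S_m\bm y=\bm G^+\frac1r\sum_i\tilde y_ia_i=\bm G^+(\bm Gc+b).
\]

Given $\gamma>1$, define $\kappa\in(0,1)$ by $h(\kappa)=(1+1/\gamma)/2$, and let $\delta=\kappa/(4r)^2$. Let $\bm\Pi_0,\bm\Pi_1,\bm\Pi_2$ be the spectral projections of $\bm G$ for $[0,\delta]$, $(\delta,\kappa]$, and $(\kappa,\infty)$, and let $U$ be the range of $\bm\Pi_2$. The \emph{trimmed least squares method} discards the first spectral part, keeps least squares on the second, and trims the normal equations on the third. With $k=\lfloor\kappa t/4\rfloor$ it is given by
\begin{equation}\label{eq:T}
\begin{gathered}
 T_m\bm y\in\argmin_{g\in\bm\Pi_1S_m\bm y+U}\ \max_{v\in U,\,|v|\le1}\Theta(g,v),\\
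 \Theta(g,v)=\frac1r\,\Theta_k\Big(\big(\re v^*a_i(\tilde y_i-a_i^*g)\big)_{i=1}^n\Big).
\end{gathered}
\end{equation}
For $r\ge t$ we have $2k/r\le\kappa/2$, so \eqref{eq:trim} gives, for $|v|\le1$,
\begin{equation}\label{eq:lin}
 \big|\Theta(g,v)-\Theta(g',v)-\re v^*\bm G(g'-g)\big|\le\frac\kappa2|g'-g| .
\end{equation}
In particular, the objective in \eqref{eq:T} is continuous and coercive, and a minimizer exists. Our bounds hold for every minimizer.

The first two spectral parts need no trimming. There Lemma~\ref{lem:spec} gains more than the factor $\ee^t$ lost in Markov's inequality.

\begin{lemma}\label{lem:low}
Let $t\ge1$ and $r\ge\gamma t$. With probability at least $1-\frac53\ee^{-t}$ we have
\[
 |\bm\Pi_0c|^2\le\Lambda|c|^2,\qquad|\bm G^+\bm\Pi_1b|^2\le\zeta(r)^2\,\E|b|^2,
\]
and, if $r\ge\log m+t$, also $\bm\Pi_0=0$. The function $\zeta$ depends only on $\gamma$, is bounded on $[1,\infty)$, and tends to $0$ as $r\to\infty$.
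\end{lemma}

\begin{proof}
We have $r(1-h(\delta))=r\delta\log(\ee/\delta)\le(1+2\log(4r))/(16r)\le\log\frac43$, so $\ee^{-rh(\delta)}\le\frac43\ee^{-r}$. If $r\ge\log m+t$, then $\PP(\bm\Pi_0\ne0)\le\frac43\ee^{-t}$ by \eqref{eq:tropp}. Otherwise, Lemma~\ref{lem:spec} and Markov's inequality give $\PP(|\bm\Pi_0c|^2>\ee^{t-r}|c|^2)\le\frac43\ee^{-t}$.

In the same way, outside an event of probability at most $\frac13\ee^{-t}$,
\[
 |\bm G^+\bm\Pi_1b|^2\le\delta^{-2}|\bm\Pi_1b|^2\le3\ee\,\delta^{-2}r\,\ee^{t-rh(\kappa)}\,\E|b|^2 .
\]
As $t\le r/\gamma$, we may take $\zeta(r)^2=768\,\ee\,\kappa^{-2}r^5\exp(-(1-1/\gamma)r/2)$.
\end{proof}

We first treat the unmodified method. Its bound has the sharp threshold, and the terms in $e_\infty^2$ and $B^2$ gain a factor $Kt/n$ over \eqref{eq:bartel}.

\begin{theorem}[$L_2$-error bound for bounded data]\label{thm:ls}
Let $\gamma>1$, $t\ge1$, $n\ge K\max\{\log m+t,\gamma t\}$, and $|\varepsilon_i|\le B$. Then, with probability at least $1-3\ee^{-t}$,
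\[
 \|f-S_m\bm y\|_{L_2}^2\le e_2^2+C_\gamma\Big(\frac{Kt}{n}e_2^2+\sigma^2\frac{\tr\bm M+t\|\bm M\|}{n}+\frac{Kt^2}{n^2}\|\beta\|_\infty(e_\infty+B)^2\Big).
\]
\end{theorem}

\begin{proof}
On the event of Lemma~\ref{lem:low}, $\bm G$ is invertible and
\[
 |S_m\bm y-c|^2=|\bm G^{-1}b|^2\le\zeta(r)^2\Sigma_1+\kappa^{-2}|b|^2 .
\]
We have $|X_i|\le B'\coloneqq\sqrt{K\|\beta\|_\infty}\,(e_\infty+B)/n$. By Theorem~\ref{thm:conc}(ii), $|b|\le2\sqrt{\Sigma_1}+\sqrt{2t\Sigma_\infty}+4B't$ with probability at least $1-\ee^{-t}$. Now use \eqref{eq:split} and \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z=\sup_{|v|\le1}|\Theta(c,v)|$. We compare $T_m\bm y$ with the admissible point $g^\circ=\bm\Pi_1S_m\bm y+\bm\Pi_2c$. Its error is
\[
 w=c-g^\circ=\bm\Pi_0c-\bm G^+\bm\Pi_1b ,
\]
and $v^*\bm Gw=0$ for $v\in U$. By \eqref{eq:lin}, $|\Theta(g^\circ,v)|\le Z+\kappa|w|/2$ for all $v\in U$ with $|v|\le1$. By minimality, $\Theta(T_m\bm y,v)$ obeys the same upper bound.

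Let $u=g^\circ-T_m\bm y\in U$. If $u\ne0$, take $v=u/|u|$. Then $v^*\bm Gu\ge\kappa|u|$, and \eqref{eq:lin} yields
\[
 \frac\kappa2|u|\le\Theta(T_m\bm y,v)-\Theta(g^\circ,v)\le2Z+\kappa|w| .
\]
Since $u\perp w$, it follows that
\[
 |c-T_m\bm y|^2=|w|^2+|u|^2\le9|w|^2+32\kappa^{-2}Z^2 .
\]
Lemma~\ref{lem:low} gives $|w|^2\le\Lambda|c|^2+\zeta(r)^2\Sigma_1$. Lemma~\ref{lem:trim} with $\lambda=\kappa/4$ bounds $Z^2$ by a constant depending on $\gamma$ times $\Sigma_1+t\Sigma_\infty$. Both hold with joint probability at least $1-3\ee^{-t}$. The claim follows from \eqref{eq:split}, \eqref{eq:moments}, and $t\ge1$.
\end{proof}

We turn to the sharp constant. Let $q=1-1/\gamma$ and fix $\ell=\ell(\gamma)\ge2/q$ so large that $(8\ee/(\kappa\ell^2))^{\kappa/8}\le\ee^{-2}$. Let $\Psi$ be as in \eqref{eq:psi}, $\lambda=\sqrt{1-q^2}/R$, and let $\bm\Gamma=(\kappa\,\Id-\bm G)_+$ be the positive part. If $\bm G$ is invertible, we define
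\begin{equation}\label{eq:H}
 H_m\bm y\in\argmin_{g\in\C^m}\ \frac1r\sum_{i=1}^n\Psi\big(\lambda(\tilde y_i-a_i^*g)\big)+\frac{\lambda^2}{2}\big|\bm\Gamma^{1/2}(g-S_m\bm y)\big|^2 .
\end{equation}
The objective is convex and coercive. If $\bm G$ is singular, we put $H_m\bm y=0$.

For a single direction of the error, Lemma~\ref{lem:arsinh} gives the exact exponent. To avoid a union bound over directions, we show that the error is nearly determined by a vanishing fraction of the sample. This is a variant of sample compression \cite{LW86}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By homogeneity we assume $\lambda=1$, that is, $R^2=1-q^2$. Then $\E|z_i|^2\le(1-q^2)/K$ and $\E|b|^2\le1$. Since $(1/q-q)^2=(q^{-2}-1)R^2$, we can choose $x\in(0,q)$ such that $\Delta=1/q-x$ satisfies $\Delta^2\le(q^{-2}-1+\epsilon)R^2$. By \eqref{eq:split} it suffices to show that $|H_m\bm y-c|\le\Delta$ with the stated probability. Put $\alpha=q(q^2-x^2)/6>0$. Below, all constants and all lower bounds on $r$ depend only on $\gamma$ and $\epsilon$.

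\textbf{Step 1. One direction.} Let $\xi_i(u)=\Delta^{-1}\re\big(\overline{a_i^*u}\,\psi(z_i-a_i^*u)\big)$. For fixed $u$ with $|u|=\Delta$, the variable $s=a_i^*u/\Delta$ satisfies $|s|\le1$, $\E|s|^2=1/K$, and $\E\,\overline sz_i=0$. Lemma~\ref{lem:arsinh} gives
\begin{equation}\label{eq:mgf}
 \E\ee^{\xi_i(u)}\le1-\frac JK,\qquad
 J=\Delta-\frac q2(1-q^2+\Delta^2)-\frac{(1-q)^2}{2q}=\frac1\gamma+3\alpha .
\end{equation}

\textbf{Step 2. A good event.} Let $u_0=S_m\bm y-c$, and let $\mathcal G$ be the event that $\bm G$ is invertible and
\[
 |\bm\Gamma u_0|\le\zeta(r),\qquad\|\bm G\|\le4,\qquad\sum_i\min\{|z_i|^2,\ell^2\}\le\frac{\kappa\ell^2r}{8}.
\]
Invertibility and the first inequality hold on the event of Lemma~\ref{lem:low}. By \eqref{eq:tropp}, the second fails with probability at most $m\ee^{-rh(4)}\le\ee^{-t-r}$. By Theorem~\ref{thm:conc}(i) and the choice of $\ell$, the third fails with probability at most $\ee^{-2r}$. So $\PP(\mathcal G)\ge1-2\ee^{-t}$ for large $r$.

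In the rest of this step and in Step 3 we fix data in $\mathcal G$. As a function of $u=g-c$, the objective $\mathcal L$ of \eqref{eq:H} has the gradient
\[
 \nabla\mathcal L(u)=-F(u)+\bm\Gamma u-\bm\Gamma u_0,\qquad F(u)=\frac1r\sum_i\psi(z_i-a_i^*u)\,a_i ,
\]
which is $5$-Lipschitz. Let $\mathcal B=\{|u|\le\Delta\}$. At most $\kappa r/2$ indices have $|z_i|>\ell/2$. For all others $|z_i-a_i^*u|\le\ell$ on $\mathcal B$, because $\Delta\le\ell/2$. Since $\bm G+\bm\Gamma\succeq\kappa\,\Id$, the function $\mathcal L$ is strongly convex on $\mathcal B$ with modulus $\mu=\kappa/(2+2\ell)$.

Let $u_\star$ be its minimizer on $\mathcal B$. If $|u_\star|<\Delta$, then $u_\star$ is the unique global minimizer, and we are done. It remains to show that the event $\mathcal F=\mathcal G\cap\{|u_\star|=\Delta\}$ has probability at most $\ee^{-t}$.

Optimality gives $\re u_\star^*\nabla\mathcal L(u_\star)\le0$. Hence the function $\Xi(u)=\frac1r\sum_i\xi_i(u)=\Delta^{-1}\re u^*F(u)$ satisfies
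\begin{equation}\label{eq:opt}
 \Xi(u_\star)\ge-\zeta(r).
\end{equation}
On $\mathcal B$ we also have
\begin{equation}\label{eq:psisum}
 \frac1r\sum_i|\psi(z_i-a_i^*u)|^2\le2\ell^2+8\Delta^2\le4\ell^2 .
\end{equation}
So $|F|\le4\ell$ on $\mathcal B$. As $F$ is $4$-Lipschitz, $\Xi$ is Lipschitz on $\mathcal B$ with constant $C_1=4+4\ell/\Delta$.

\textbf{Step 3. Compression.} With $\theta=\mu/25$, the map $u\mapsto\operatorname{proj}_{\mathcal B}(u-\theta\nabla\mathcal L(u))$ is a contraction of $\mathcal B$ with factor $\rho=(1-\mu^2/25)^{1/2}$ and fixed point $u_\star$. We imitate its iteration using subsamples.

A \emph{subsample} $I'$ contains each index independently with probability $p=r^{-1/2}$, independently of the data. We write $\E'$ for expectation over subsamples. Let $\tilde{\bm G}$ and $\tilde F$ be defined as $\bm G$ and $F$, with $\frac1r\sum_i$ replaced by $\frac1{pr}\sum_{i\in I'}$. They are unbiased. From $|a_i|\le1$, $\|\bm G\|\le4$, and \eqref{eq:psisum} we obtain, for $v\in\C^m$ and $u\in\mathcal B$,
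\begin{equation}\label{eq:var}
 \E'|\tilde{\bm G}v-\bm Gv|^2\le\frac{4|v|^2}{\sqrt r},\qquad
 \E'|\tilde F(u)-F(u)|^2\le\frac{4\ell^2}{\sqrt r}.
\end{equation}
For $\epsilon'>0$ choose a real polynomial $\pi(s)=\sum_{l=0}^d\pi_ls^l$ with $|\pi(s)-(\kappa-s)_+|\le\epsilon'$ on $[0,4]$. Using $d$ independent subsamples, put $\tilde{\bm\Gamma}=\sum_l\pi_l\tilde{\bm G}_l\cdots\tilde{\bm G}_1$. Induction on $l$ with \eqref{eq:var} gives $\E'|\tilde{\bm\Gamma}v-\pi(\bm G)v|\le C_\pi r^{-1/4}|v|$, where $C_\pi$ depends only on $\pi$. Define
\[
 w_0=0,\qquad w_{j+1}=\operatorname{proj}_{\mathcal B}\big(w_j+\theta\tilde F(w_j)-\theta\tilde{\bm\Gamma}w_j\big),
\]
with $d+1$ fresh subsamples in each step. Then
\[
 \E'|w_{j+1}-u_\star|\le\rho\,\E'|w_j-u_\star|+\theta\big(\epsilon'\Delta+\zeta(r)+(2\ell+C_\pi\Delta)r^{-1/4}\big).
\]
Choose first the number of steps $j_0$ large and $\epsilon'$ small, and then $r$ large. This gives $\E'|w_{j_0}-u_\star|\le\alpha/(8C_1)$.

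Let $w=\Delta w_{j_0}/|w_{j_0}|$, or a fixed vector of norm $\Delta$ if $w_{j_0}=0$. On $\mathcal F$ we have $|w-u_\star|\le2|w_{j_0}-u_\star|$. Let $I$ be the union of all subsamples used. It contains each index independently with a probability $p'\le j_0(d+1)r^{-1/2}$. Since $\psi$ is monotone, $\xi_i(w)\le|a_i^*w|\,|\psi(z_i)|/\Delta$. Together with \eqref{eq:opt} and the Cauchy--Schwarz inequality, this gives on $\mathcal F$
\[
 -\frac1r\sum_{i\notin I}\xi_i(w)=-\Xi(w)+\frac1r\sum_{i\in I}\xi_i(w)
 \le\zeta(r)+C_1|w-u_\star|+2\Big(\frac1r\sum_{i\in I}|\psi(z_i)|^2\Big)^{1/2}.
\]
The right-hand side is nonnegative. Its $\E'$-expectation is at most $\zeta(r)+\alpha/4+2\ell\sqrt{p'}\le\alpha/2$ for large $r$. We apply Markov's inequality for each data set in $\mathcal F$ and integrate over the data, which gives
\begin{equation}\label{eq:compress}
 \PP(\mathcal F)\le2\,\PP\Big(\sum_{i\notin I}\xi_i(w)\ge-\alpha r\Big).
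\end{equation}

\textbf{Step 4. Conclusion.} The vector $w$ is defined for all data, has norm $\Delta$, and depends only on the subsamples and on $(a_i,z_i)_{i\in I}$. Conditionally on these, the remaining pairs are independent with their original laws, so \eqref{eq:mgf} applies to them. Therefore
\[
 \E\exp\Big(\sum_{i\notin I}\xi_i(w)\Big)\le\E\Big(1-\frac JK\Big)^{n-|I|}
 =\Big(1-\frac{(1-p')J}{K}\Big)^n\le\ee^{-(1-p')Jr}.
\]
For large $r$ we have $p'J\le\alpha$ and $2\ee^{-\alpha r}\le1$. Then \eqref{eq:compress} gives $\PP(\mathcal F)\le2\ee^{-\alpha r-r/\gamma}\le\ee^{-t}$.
\end{proof}

\section{Application on the unit interval}\label{sec:appl}

In this section $D=[0,1]$ and the points are uniformly distributed.

\subsection{Half-period cosine and Legendre polynomials}

We take $\beta\equiv1$, so that $\bm M=\Id$, and revisit two bases considered in \cite{Bartel}.
\begin{itemize}
\item For the Legendre polynomials $K=m^2$. With $\gamma=2$ and $1\le t\le\log m$, Theorems~\ref{thm:main} and \ref{thm:ls} apply with $\Lambda=0$ as soon as $n\ge m^2(\log m+t)$. This is one tenth of the sample size in \eqref{eq:bartel}.
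\item For the half-period cosine we may take $K=2m$. For $n=10^4$ and $t=6$, the condition of \eqref{eq:bartel} allows $m\le50$. Ours, with $\gamma=2$ and $\Lambda=0$, allows $m\le415$. Moreover, the last term in Theorem~\ref{thm:main} is at most $9\sigma^2m/n$ once $2r\ee^{t-r}\le\sigma^2/\|f\|_{L_2}^2$. For a fixed signal-to-noise ratio and confidence, an oversampling factor independent of $m$ is therefore enough.
\end{itemize}

\subsection{Step functions and optimality}

Let $K\ge m$ and $\mu_1\ge\dots\ge\mu_m>0$ be arbitrary. On $I_l=[(l-1)/K,l/K)$, $l=1,\dots,m$, put $\beta=\mu_l$, and put $\beta=1$ elsewhere. Let $\eta_l=\sqrt{K/\mu_l}\,\mathbf 1_{I_l}$. Then $\|\beta N(V_m,\cdot)\|_\infty=K$ and $\bm M=\operatorname{diag}(\mu_1,\dots,\mu_m)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
In this setting let $5\le t\le r\le K-1$, where $r=n/K$. Let $\hat f$ be any measurable method with values in $V_m$. In each of the following cases there is a function $f$ for which the stated error bound holds with probability greater than $3\ee^{-t}$.
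\begin{enumerate}[(i)]
\item The samples are exact and $r\le\log m+t-4$. Here $f\in V_m$, $\|f\|_{L_2}=1$, and $\|f-\hat f\|_{L_2}^2\ge\ee^{t-r}/56$.
\item The samples are exact. Here $e_2>0$ and $\|f-\hat f\|_{L_2}^2\ge(1+\frac{Kt}{2n})e_2^2$.
\item The noise is real Gaussian with variance $\sigma^2>0$. Here $f\in V_m$ and $\|f-\hat f\|_{L_2}^2\ge\sigma^2(\tr\bm M+t\|\bm M\|)/(14n)$.
\item The samples are exact, $\gamma>1$, $1\le C<\gamma/(\gamma-1)$, $r\le\gamma t$, and $t\ge t_0(\gamma,C)$. Here $e_2=1$ and $\|f-\hat f\|_{L_2}>C$.
\end{enumerate}
\end{theorem}

Parts (i)--(iii) match the threshold and the three terms of Theorem~\ref{thm:main}. Part (iv) matches Theorem~\ref{thm:sharp}. With $r=t$ it also shows that Theorem~\ref{thm:main} fails for $\gamma=1$. Part (i) quantifies the usual coupon collector obstruction. Part (iv) uses two-point laws, which minimize the Hellinger distance for given means and variances \cite{Nishiyama20}.

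\begin{proof}
It suffices to prove each claim on average over a random $f$. Let $n_l$ be the number of points in $I_l$. Since $r\le K-1$,
\begin{equation}\label{eq:miss}
 (1-p/K)^n\ge\ee^{-pn/(K-1)}\ge\ee^{-p(r+1)}\qquad\text{for }0\le p\le1 .
\end{equation}

(i) Let $j=\lceil\ee^{r-t+4}\rceil$, so that $j\le m$ and $j\le56\,\ee^{r-t}$. Let $f=j^{-1/2}\sum_{l\le j}\pm\eta_l$ with independent fair signs. The number $Y$ of indices $l\le j$ with $n_l=0$ has $\E Y\ge\ee^{3-t}$ by \eqref{eq:miss}. Also $\E Y^2\le\E Y+(\E Y)^2$, because $1-2/K\le(1-1/K)^2$. Hence
\[
 \PP(Y\ge1)\ge\frac{\E Y}{1+\E Y}\ge\frac{\ee^{3-t}}{2}.
\]
Given the data, the sign on the first empty interval is still fair. So the squared error is at least $1/j$ with probability at least $\ee^{3-t}/4>3\ee^{-t}$.

(ii) Let $p=(t-2)/(r+1)$, so that $t/(2r)\le p<1$. Take $A\subset I_1$ of length $p/K$ and $f=\pm\eta_1\mathbf 1_A$ with a fair sign. Then $Pf=\pm p\eta_1$ and $e_2^2=p(1-p)$. By \eqref{eq:miss}, no point lies in $A$ with probability at least $\ee^{2-t}$. Hence, with probability at least $\ee^{2-t}/2>3\ee^{-t}$, the squared error is at least $e_2^2+p^2\ge(1+p)e_2^2$.

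(iii) Let the coefficients of $f$ be independent centered Gaussians with variances $\sigma^2\mu_l/n$. Given the data, they are independent Gaussians with variances $\sigma^2\mu_l/(n(1+n_l/r))$. By Anderson's inequality, the squared error stochastically dominates $\sigma^2Y/n$, where
\[
 Y=\sum_{l=1}^m\frac{\mu_lg_l^2}{1+n_l/r}
\]
and the $g_l$ are standard Gaussians, independent of each other and of the points. Jensen's inequality gives $\E Y\ge\frac12\tr\bm M$, and $\E Y^2\le3(\tr\bm M)^2$. By the Paley--Zygmund inequality, $\PP(Y\ge\frac18\tr\bm M)\ge\frac3{64}>3\ee^{-t}$. Further, for $t\ge5$,
\[
 \PP(Y\ge t\mu_1/6)\ge\PP(n_1\le2r)\,\PP(g_1^2\ge t/2)
 \ge\frac{\sqrt{t/2}}{1+t/2}\,\frac{\ee^{-t/4}}{\sqrt{2\pi}}>3\ee^{-t}.
\]
The larger of the two levels is at least $(\tr\bm M+t\mu_1)/14$.

(iv) Choose a rational $\rho\in(0,1)$ such that $q=\sqrt{1-\rho^2}$ satisfies $1-1/\gamma<q<1/C$. Split $I_1$ into $L$ equal parts, where $(1+\rho)L/2$ is an integer. Draw a fair sign $\varsigma$. Let $s$ be constant on each part with values $\pm1$, chosen uniformly among the patterns with mean $\varsigma\rho$. For $f=s\eta_1/q$ we have $Pf=\varsigma(\rho/q)\eta_1$ and $e_2=1$. If $\varsigma\re\langle\hat f,\eta_1\rangle\le0$, then
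\[
 \|f-\hat f\|_{L_2}^2\ge1+\rho^2/q^2=q^{-2}>C^2 .
\]

As $L\to\infty$, the joint law of $\varsigma$ and the data converges in total variation to the law in which, given $\varsigma$ and the points, the observed signs are independent with mean $\varsigma\rho$. Under this law, let $j=\lfloor qr/2\rfloor$, which is positive for large $t$, and consider the event that exactly $j$ positive and $j$ negative values are observed. On this event both values of $\varsigma$ are equally likely given the data. Its probability is
\[
 \frac{n!}{j!^2\,(n-2j)!}\Big(\frac q{2K}\Big)^{2j}\Big(1-\frac1K\Big)^{n-2j}
 \ge\frac{(qr/2)^{2j}}{j!^2}\Big(1-\frac1K\Big)^n\ge\frac{\ee^{-(1-q)r-5}}{r},
\]
where we used $n-2j\ge n(1-1/K)$, $j!\le\ee\sqrt j\,(j/\ee)^j$, and \eqref{eq:miss}. Since $r\le\gamma t$ and $(1-q)\gamma<1$, half of this probability exceeds $4\ee^{-t}$ for $t\ge t_0(\gamma,C)$. Taking $L$ large completes the proof.
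\end{proof}

\end{document}
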